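\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title[Penalty-robust MG without a mesh hierarchy]{Optimal Penalty-Robust Multigrid for a Lowest-Order HDG Scheme for the No-Slip Generalized Stokes Equations on Shape-Regular Meshes without a Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a multigrid V-cycle for the augmented Lagrangian system of the lowest-order pressure-robust hybridizable discontinuous Galerkin (HDG) scheme for the generalized Stokes equations, with constant coefficients and no-slip boundary conditions, in any dimension $d\ge2$. The simplicial mesh has to be conforming, shape-regular, and no coarser than a geometric length scale of the domain. It may be strongly graded or unstructured, and no mesh hierarchy is used. The coarse spaces consist of splines on Cartesian grids that do not resolve the boundary.

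We prove that one pre-smoothing and one post-smoothing sweep give a contraction that is uniform in the mesh, the viscosity, the reaction coefficient and the penalty parameter. A cycle costs $O(N)$ operations on a mesh with $N$ elements, apart from coarse solves whose size depends only on the domain. Elliptic regularity is not needed. The result holds on all Lipschitz polyhedra and, with larger smoothing blocks near the boundary, on locally inner uniform polyhedral domains that satisfy Hardy's inequality. The V-cycle also yields uniform preconditioners for divergence-conforming HDG schemes of any fixed degree, and for the {\sf HDG-P0} scheme of Fu and Kuang when its scaling parameter has bounded contrast, as it always does for the Stokes equations.
\end{abstract}
\maketitle

\section{Introduction}
The augmented Lagrangian method reduces an incompressible flow problem to a few symmetric positive definite systems that contain a term $\epsilon^{-1}(\dv u,\dv v)$ with $\epsilon\ll1$. Systems of the same type describe nearly incompressible solids. Standard multigrid methods deteriorate as $\epsilon\to0$. Sch\"oberl \cite{Schoberl99,SchoberlThesis} restored robustness with a smoother that captures the divergence-free fields and a prolongation that preserves them. His approach underlies Reynolds-robust flow solvers \cite{FMW19}. Related methods have been analyzed for conforming, discontinuous Galerkin and hybridizable discontinuous Galerkin (HDG) discretizations \cite{LWC09,KM15,HKXZ16,LWKR23}. These analyses work with a hierarchy of quasi-uniform meshes that all resolve the domain, and most of them assume full elliptic regularity.

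Fu and Kuang \cite{FK22} showed that their lowest-order scheme {\sf HDG-P0} condenses to a modified Crouzeix--Raviart (CR) scheme, and applied Sch\"oberl's theory to it. In \cite{FK23} they did the same for a pressure-robust scheme, which then served as the coarse space for higher orders. The theory covers the W-cycle with sufficiently many smoothing steps and the variable V-cycle, under full regularity and quasi-uniformity. The experiments in \cite{FK22} also show robustness on adaptively refined meshes of a non-convex domain, where no theory is available. On such hierarchies the W-cycle and the variable V-cycle need not have linear cost. A mesh produced by a mesh generator has no hierarchy at all, and its boundary may admit no coarse triangulation.

Two techniques address these difficulties for other equations. Local multigrid is optimal on bisection meshes for problems in $H^1$ and $H(\mathrm{curl})$ \cite{WuChen06,CNX12,HZ09}. Auxiliary grids need neither match the mesh nor resolve the boundary \cite{KY94,Xu96,HWZ06}; for the Poisson equation on general shape-regular meshes, the method of \cite{GWX16} is optimal up to logarithms. Neither theory covers an $H^1$ energy with a large divergence penalty. One can instead precondition the saddle-point system blockwise, and a pressure norm that is robust under Hardy's inequality was recently found at the continuous level \cite{XXG26}. That route does not give a preconditioner for the penalized operator. We know of no published penalty-robust multigrid estimate for this operator on general graded or unstructured meshes.

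Here we prove such an estimate, for constant coefficients and no-slip boundary conditions. Theorem \ref{thm:main} gives a V-cycle for the lowest-order pressure-robust scheme with the following properties.
\begin{itemize}
\item It applies to every conforming shape-regular simplicial mesh, in any dimension $d\ge2$, whose elements are no larger than a length scale $L$ of the domain.
\item With one pre-smoothing and one post-smoothing sweep, it contracts uniformly in the mesh, the viscosity $\mu$, the reaction coefficient $\beta$ and the penalty parameter $\epsilon$.
\item A cycle costs $O(N)$ operations for $N$ elements, plus two coarse solves with $O(|\Omega|/L^d)$ unknowns.
\item The domain enters the rate only through a local Hardy inequality and a local connectivity condition. Elliptic regularity, the inf-sup constant and the topology play no role.
\end{itemize}
On Lipschitz domains the smoother uses blocks of a fixed small size. On rougher domains the blocks near the boundary must have a sufficiently large, mesh-independent radius. For $\beta=0$ the scheme has the same matrix as {\sf HDG-P0}. For $\beta>0$ the V-cycle preconditions {\sf HDG-P0} with a condition number at most a constant times $(\mu+\beta h_{\max}^2)/(\mu+\beta h_{\min}^2)$. We also obtain preconditioners for divergence-conforming HDG schemes of any fixed degree, and a V-cycle on the divergence-free subspace in every dimension. The latter approach is described in \cite{FK22} as being confined to two dimensions.

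Our algorithm differs from that of \cite{FK22}, but it rests on the same identification of facet unknowns with CR functions. Facet averaging commutes with the divergence and does not increase the Dirichlet energy, on any mesh. Any $H^1$ field can therefore serve as a coarse function. We use divergence-conforming splines \cite{BFS11,CBE17}, and keep only those supported inside the domain, as in \cite{KY94}. Away from the boundary, our splitting follows the divergence-free wavelets of Lemari\'e-Rieusset \cite{Lemarie92} and the hybrid smoother of Hiptmair \cite{Hiptmair97}.

Two further steps make the proof work. Near the boundary we reroute fluxes along paths of interior cubes. This gives one local multilevel decomposition that is stable in $L_2$, in $H^1$ and for the divergence, without global vector potentials. We then collect the infinitely many terms that are finer than the local mesh size into the vertex patches of the mesh. This removes all dependence on the grading.

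Section \ref{sec:pre} fixes the assumptions and notation. Section \ref{sec:mg} presents the scheme, the algorithm and the main theorem. The multilevel decomposition is built in Section \ref{sec:dec}, and the main theorem is proved in Section \ref{sec:proof}. Section \ref{sec:other} treats the other schemes, and Section \ref{sec:end} concludes.

\section{Notations and Preliminaries}\label{sec:pre}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected. We write $\delta(x):=\operatorname{dist}(x,\partial\Omega)$, and $d_\Omega(x,y)$ for the infimum of the lengths of curves in $\Omega$ from $x$ to $y$. The $L_2$-norm on a set $S$ is $\|\cdot\|_S$, with $S$ omitted for the whole space. Functions on $\Omega$ are extended by zero, $H^1_0:=H^1_0(\Omega)^d$, and $\MM$ is the Hardy--Littlewood maximal operator. We assume that there are $\Lambda\ge1$ and $0<L\le\operatorname{diam}\Omega$ with the following two properties.
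\begin{itemize}
\item[(H1)] $\|v/\delta\|_{\Omega\cap\{\delta<L\}}\le\Lambda\|\nabla v\|$ for all $v\in H^1_0$.
\item[(H2)] Any $x,y\in\Omega$ with $d_\Omega(x,y)\le L$ are joined by a curve in $\Omega$ of length at most $\Lambda d_\Omega(x,y)$, such that at each of its points $z$ the length of the curve from $z$ to the nearer end is at most $\Lambda\delta(z)$.
\end{itemize}
Condition (H2) is local inner uniformity, a variant of the condition of Jones \cite{Jones81} for the metric $d_\Omega$. A third condition is assumed only where stated.
\begin{itemize}
\item[(H3)] For each $z\in\partial\Omega$, in suitable orthonormal coordinates, $\Omega\cap B(z,L)$ is the part of the ball $B(z,L)$ above the graph of a $\Lambda$-Lipschitz function.
\end{itemize}
Every bounded Lipschitz domain satisfies (H1)--(H3) for some $\Lambda$ and $L$. Conditions (H1) and (H2) also hold for polygons with slits, and for all prefractal Koch polygons with a common $\Lambda$; see \cite{Ancona86} for (H1). For a long straight channel, $\Lambda$ is independent of the length when $L$ is a fraction of the width.

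Let $\Th$ be a conforming simplicial mesh of $\overline\Omega$ with $N$ elements, such that $\partial\Omega$ is a union of facets. We put $h_K:=\operatorname{diam}K$ and assume $h:=\max_Kh_K\le L$. The shape-regularity constant bounds the ratio of $h_K$ to the inradius of $K$, and the ratio $h_K/h_{K'}$ for elements with a common vertex. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $d$, $\Lambda$, the shape-regularity constant and the block radius $m$ introduced below. The relation $A\simeq B$ means $A\lesssim B\lesssim A$.

Let $\omega_K$ be the union of the elements touching $K$. For a vertex $z$, let $\lambda_z$ be its hat function and $h_z$ the largest diameter of an element containing $z$. The function $\hh:=\sum_zh_z\lambda_z$ satisfies $\hh\simeq h_K$ on $K$ and $|\hh(x)-\hh(y)|\lesssim d_\Omega(x,y)$. At each point some hat function is at least $1/(d+1)$, and $|\nabla\lambda_z|\lesssim h_z^{-1}$. Hence there is $c_1\gtrsim1$ such that every $x\in\Omega$ has a vertex $z$ with
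\begin{equation}\label{lebesgue}
\lambda_z(y)\ge\frac1{2d+2}\qquad\text{whenever } d_\Omega(x,y)\le c_1\hh(x).
\end{equation}

The space $M_h$ consists of one vector per facet, equal to zero on boundary facets. We identify $v\in M_h$ with the CR field that takes these values at the facet barycenters, and write $\nabla_h$, $\dv_h$ for elementwise derivatives. The vertex patch space $M_z\subset M_h$ is carried by the facets that contain $z$.

Let $\Pi_h:H^1_0\to M_h$ take facet averages. Then $\nabla_h\Pi_hv$ is the elementwise mean of $\nabla v$, so
\begin{equation}\label{fortin}
\|\nabla_h\Pi_hv\|\le\|\nabla v\|,\qquad\|\dv_h\Pi_hv\|\le\|\dv v\|.
\end{equation}
For $v$ in $M_h$ or $H^1_0$, let $R_hv$ be the lowest-order Raviart--Thomas field with the same facet fluxes as $v$. We have $R_h\Pi_h=R_h$, the identity $\dv R_h=\dv_h$ holds on $M_h$, and
\begin{equation}\label{rt}
\|v-R_hv\|_K\lesssim h_K\|\nabla v\|_K.
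\end{equation}

The next operator is a variant of that in \cite{VZ19} which depends only on the fluxes.

\begin{lemma}\label{lem:E}
There is a linear map $E:M_h\to H^1_0$ with $R_hEv=R_hv$, $\dv Ev=\dv_hv$, and
\begin{subequations}\label{E}
\begin{align}
|K|^{1/2}\|Ev\|_{L_\infty(K)}+h_K\|\nabla Ev\|_K&\lesssim\|R_hv\|_{\omega_K},\label{E0}\\
h_K^{-1}\|Ev-v\|_K+\|\nabla Ev\|_K&\lesssim\|\nabla_hv\|_{\omega_K}.\label{E1}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Let $v_1$ be the continuous piecewise linear field that vanishes at boundary vertices and, at each interior vertex, equals the mean of $R_hv$ over one fixed adjacent element. It satisfies \eqref{E0} in place of $Ev$.

The elements containing a vertex $z$ fall into classes connected through interior facets that contain $z$. There is one class if $z\in\Omega$, and every class has a boundary facet if $z\in\partial\Omega$. The field $v$ is continuous at the barycenters of interior facets and vanishes at those of boundary facets. Together with \eqref{rt}, this gives \eqref{E1} for $v_1$.

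Add normal facet bubbles to $v_1$ to obtain $v_2\in H^1_0$ with the fluxes of $v$. On each $K$, the polynomial $\dv(R_hv-v_2)$ has mean zero and degree less than $d$. It is the divergence of a bounded field in $H^1_0(K)^d$, obtained from Bogovskii's operator \cite{Bog79} on the reference simplex and the Piola map. Adding these fields to $v_2$ defines $Ev$. On $K$, both corrections depend linearly on the affine field $R_hv-v_1$. By scaling, the left side of \eqref{E0} for the corrections is $\lesssim\|R_hv-v_1\|_K$. This quantity is bounded by a multiple of $\|R_hv\|_{\omega_K}$ and by a multiple of $h_K\|\nabla_hv\|_{\omega_K}$.
\end{proof}

We also recall the estimate for successive subspace correction \cite{Xu92}, in a form that allows auxiliary spaces. Let $a_h$ be an inner product on $M_h$, and consider the equation $a_h(u,\cdot)=f$. Let $Y$ be a space with an inner product $b$, and let $J:Y\to M_h$ be linear. The \emph{correction step} for $(Y,b,J)$ replaces an approximation $\tilde u$ by $\tilde u+Jt$, where $t\in Y$ solves
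\[
b(t,y)=f(Jy)-a_h(\tilde u,Jy)\qquad\forall y\in Y.
\]

\begin{lemma}\label{lem:ssc}
Let $(Y_i,b_i,J_i)$, $1\le i\le n$, satisfy $\|J_iy\|_{a_h}\le\|y\|_{b_i}$. Then no correction step increases the error in the norm $\|\cdot\|_{a_h}$. Write $|y|^2:=\sum_i\|y_i\|_{b_i}^2$, and assume in addition that:
\begin{itemize}
\item[(A1)] every $v\in M_h$ equals $\sum_iJ_iy_i$ for some $y$ with $|y|^2\le C_0\|v\|_{a_h}^2$;
\item[(A2)] $\big|\sum_{k<i}a_h(J_kt_k,J_iy_i)\big|\le C_1|t|\,|y|$ for all $t$ and $y$.
\end{itemize}
Then the $n$ steps, performed in order, multiply the squared error by at most $1-C_0^{-1}(1+C_1)^{-2}$.
\end{lemma}
\begin{proof}
The errors satisfy $e_i=e_{i-1}-J_it_i$ with $b_i(t_i,\cdot)=a_h(e_{i-1},J_i\cdot)$. Thus
\[
\|e_{i-1}\|_{a_h}^2-\|e_i\|_{a_h}^2=2\|t_i\|_{b_i}^2-\|J_it_i\|_{a_h}^2\ge\|t_i\|_{b_i}^2.
\]
Decomposing $e_0$ by (A1), we find
\[
\|e_0\|_{a_h}^2=\sum_ib_i(t_i,y_i)+\sum_{k<i}a_h(J_kt_k,J_iy_i)\le(1+C_1)C_0^{1/2}|t|\,\|e_0\|_{a_h}.
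\]
Combining the two inequalities proves the claim.
\end{proof}

\section{Multigrid for the generalized Stokes equations}\label{sec:mg}
\subsection{The model problem and the scheme}
For constants $\mu>0$ and $\beta\ge0$, we consider
\[
\beta u-\mu\Delta u+\nabla p=f,\quad\dv u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega.
\]
We use the pressure-robust CR scheme \cite{LM16}, which is the condensed form of the lowest-order divergence-conforming HDG scheme \cite{FK23}. Each step of the augmented Lagrangian Uzawa iteration solves an equation $a_h(u_h,\cdot)=f_h$ in $M_h$, where
\begin{equation}\label{ah}
a_h(u,v):=\mu(\nabla_hu,\nabla_hv)+\beta(R_hu,R_hv)+\epsilon^{-1}(\dv_hu,\dv_hv).
\end{equation}
The convergence factor of the outer iteration tends to zero with $\epsilon$ \cite[Lemma 2.1]{LWXZ07}, so the task is to solve this equation uniformly in $\epsilon$. On $H^1_0$ we use the forms
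\[
a(u,v):=\mu(\nabla u,\nabla v)+\beta(u,v)+\epsilon^{-1}(\dv u,\dv v),\qquad b(u,v):=a(u,v)+\beta(R_hu,R_hv).
\]
By \eqref{fortin}, we have $\|\Pi_hv\|_{a_h}\le\|v\|_b$.

\subsection{The coarse spaces}
Fix $r_0>0$ and put $r_j:=2^{-j}r_0$. The cubes of level $j$ are the closed cells of the grid $r_j\mathbb Z^d$. A cube $Q$ has center $x_Q$ and side $r_Q$, and $nQ$ is its concentric dilate. An \emph{edge} $e=(Q,Q')$ is a pair of cubes of level $j$ with $Q'=Q+r_j\ee_i$, where $\ee_i$ is a coordinate vector. Its midpoint is $x_e$. Let $B_2$ and $B_3$ be the centered quadratic and cubic cardinal B-splines, and define
\[
p_Q(x):=r_j^{-d}\prod_{l=1}^dB_2\Big(\frac{(x-x_Q)_l}{r_j}\Big),\qquad\phi_e(x):=\ee_i\int_0^{r_j}p_Q(x-t\ee_i)\,\mathrm dt.
\]
Then $\int p_Q=1$, $\supp\phi_e=3Q\cup3Q'$, and
\begin{equation}\label{divphi}
\dv\phi_e=p_Q-p_{Q'}.
\end{equation}
The field $\phi_e$ is a tensor product B-spline, cubic in $x_i$ and quadratic in the other variables. It has a Lipschitz gradient, and $\|\sum_ec_e\phi_e\|^2\simeq r_j^{2-d}\sum_ec_e^2$. Likewise $\|\sum_Qc_Qp_Q\|^2\simeq r_j^{-d}\sum_Qc_Q^2$. By the two-scale relation, $\phi_e$ is a combination of the fields $\phi_{e'}$ of level $j+1$ with $\supp\phi_{e'}\subset\supp\phi_e$. We call these edges $e'$ the children of $e$. The functions $p_Q$ refine in the same way.

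A \emph{square} $s$ is a cycle of four edges, and $\phi_s$ is the signed sum of the $\phi_e$ around it. By \eqref{divphi}, $\dv\phi_s=0$.

Let $G_j$ be the graph formed by the cubes of level $j$ with $5Q\subset\Omega$ and the edges between them. We set
\[
V_j:=\operatorname{span}\{\phi_e:e\text{ is an edge of }G_j\}.
\]
The two-scale relation gives $V_j\subset V_{j+1}\subset H^1_0$.

\subsection{Multigrid algorithm}
Fix an integer $m\ge2$. For $Q\in G_j$ with $j\ge1$, put $m_Q:=m$ if $\delta(x_Q)\le mr_j$, and $m_Q:=2$ otherwise. The \emph{block} $V_Q$ is spanned by those $\phi_e\in V_j$ for which both ends of $e$ are within graph distance $m_Q$ of $Q$. The union $S_Q$ of their supports has $d_\Omega$-diameter $\lesssim r_Q$.

We call $Q$ \emph{inactive} if $S_Q\subset\{\lambda_z>0\}$ for some vertex $z$, and \emph{active} otherwise. For inactive $Q$ we have $\Pi_hV_Q\subset M_z$, so the block can be discarded. By \eqref{lebesgue} and shape regularity,
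\begin{equation}\label{active}
\hh\lesssim r_Q\ \text{ on }S_Q\text{ if $Q$ is active},\qquad r_Q\lesssim\hh\ \text{ on }S_Q\text{ if $Q$ is inactive}.
\end{equation}
In particular, only finitely many cubes are active.

\begin{algorithm}[H]
\caption{The V-cycle for $a_h(u_h,\cdot)=f_h$.}\label{alg}
\begin{algorithmic}
\State (1) {\it Smoothing on the mesh.} Perform the correction step for $(M_z,a_h,id)$ once for each vertex $z$.
\State (2) {\it Smoothing on the grids.} Perform the step for $(V_Q,b,\Pi_h)$ once for each active cube $Q$, from the finest level to level $1$, in any order within a level.
\State (3) {\it Coarse grid correction.} Perform the step for $(V_0,b,\Pi_h)$.
\State (4) {\it Return sweep.} Repeat all these steps in reverse order.
\end{algorithmic}
\end{algorithm}

We write $\mathbb E=id-\mathbb BA_h$ for the error operator of Algorithm \ref{alg}, where $A_h$ is the matrix of $a_h$.

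\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}. There are $c_0>0$ and $m_0\ge2$, depending only on $d$ and $\Lambda$, with the following property. Let $c_0h\le r_0\le c_0L$. Let $m\ge m_0$, or let {\rm(H3)} hold and $m\ge2$. Then the following statements hold for all $\mu>0$, $\beta\ge0$ and $\epsilon>0$.
\begin{itemize}
\item[(a)] We have $\|\mathbb Ev\|_{a_h}\le(1-1/C)\|v\|_{a_h}$ for all $v\in M_h$. The matrix $\mathbb B$ is symmetric, and the spectrum of $\mathbb BA_h$ lies in $[1/C,1]$.
\item[(b)] After setup, one cycle takes at most $CN$ arithmetic operations and $CN$ storage, in addition to two solves on $V_0$. Moreover, $\dim V_0\le d\,|\Omega|r_0^{-d}$.
\end{itemize}
The constant $C$ depends only on $d$, $\Lambda$, $m$ and the shape-regularity constant.
\end{theorem}

With $r_0=c_0L$, the size of the coarse problem is independent of the mesh. The theorem thus covers all adaptive bisection refinements of a mesh with $h\le L$, and all sequences of shape-regular remeshings with $h\le L$.

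\section{A commuting multilevel decomposition}\label{sec:dec}
This section does not involve $\Th$. Its constants depend only on $d$ and $\Lambda$.

\begin{theorem}\label{thm:dec}
Let $\Omega$ and $m$ be as in Theorem \ref{thm:main}, let $r_0\le c_0L$, and let $j_*\ge0$. There are linear maps $S:H^1_0\to V_{j_*}$ and $T_Q:H^1_0\to V_Q$, for $Q\in G_j$ with $j>j_*$, such that $v=Sv+\sum_{j>j_*}\sum_{Q\in G_j}T_Qv$ in $L_2$ and
\begin{equation}\label{three}
\sum_Q\|T_Qv\|^2\lesssim\|v\|^2,\qquad\sum_Qr_Q^{-2}\|T_Qv\|^2\lesssim\|\nabla v\|^2,\qquad\sum_Q\|\dv T_Qv\|^2\lesssim\|\dv v\|^2.
\end{equation}
The field $T_Qv$ depends only on the values of $v$ on $\{y:d_\Omega(y,x_Q)\le Cr_Q\}$. Moreover,
\begin{equation}\label{Sloc}
Sv=\sum_ec_e\phi_e,\qquad|c_e|\lesssim r_{j_*}^{-1}\int_{d_\Omega(y,x_e)\le Cr_{j_*}}|v(y)|\,\mathrm dy.
\end{equation}
\end{theorem}

We prove the theorem here for $m\ge m_0$. The reduction to $m=2$ under (H3) is given in the Appendix. We take $c_0$ so small that all lengths of the form $Cr_0$ that occur in these two proofs are less than $L/2$.

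\subsection{The whole space}
Choose an even function $\theta\in C_c^\infty(-\frac12,\frac12)$ with $\int\theta=1$ and $\int t^2\theta=-\frac13$, and put $\theta_j:=r_j^{-1}\theta(\cdot/r_j)$. In one variable, define
\[
P^1_ju:=\sum_n(\theta_j*u)(nr_j)\,B_3(\cdot/r_j-n),\qquad P^0_jg:=\sum_nr_j^{-1}B_2(\cdot/r_j-n-\tfrac12)\int_{nr_j}^{(n+1)r_j}\theta_j*g.
\]
Then $\partial P^1_j=P^0_j\partial$. Since $\sum_nn^2B_3(t-n)=t^2+\frac13$, the operator $P^1_j$ reproduces quadratic polynomials.

In $d$ variables, $P^0_j$ denotes the tensor product. It has the form $P^0_jg=\sum_Q(g,\varpi_Q)p_Q$, where the smooth functions $\varpi_Q$ are supported in $2Q$ and sum to one. For a vector field $v$, let $(P_jv)_i$ be obtained from $v_i$ by applying $P^1_j$ in $x_i$ and $P^0_j$ in the other variables. Then $P_jv$ is a combination of the $\phi_e$, and $\dv P_j=P^0_j\dv$.

\begin{lemma}\label{lem:whole}
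For $j\ge1$, with sums over all edges and squares of level $j$,
\begin{subequations}\label{whole}
\begin{align}
(P_j-P_{j-1})v&=\sum_e(\dv v,\psi_e)\phi_e+r_j^{-1}\sum_s(v,\psi_s)\phi_s,\label{whole1}\\
(P^0_j-P^0_{j-1})g&=\sum_e(g,\psi_e)\dv\phi_e.\label{whole0}
\end{align}
\end{subequations}
Each $\psi_e$, and each component of $\psi_s$, has the form $\psi(\cdot/r_j-n)$ with $nr_j$ within distance $Cr_j$ of $e$ or $s$. Here $\psi$ belongs to a fixed finite set of $C_c^\infty$ functions orthogonal to affine functions. The individual terms in \eqref{whole1}, summed over all $j\ge1$, satisfy the three estimates \eqref{three}.
\end{lemma}
\begin{proof}
In one variable, each level $j$ B-spline coefficient of $(P^1_j-P^1_{j-1})u$ is given by a smooth compactly supported functional that annihilates quadratics. Hence $H:=(P^1_j-P^1_{j-1})\partial^{-1}$ is well defined, and its coefficient functionals are smooth, compactly supported and annihilate affine functions. Moreover,
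\[
H\partial=P^1_j-P^1_{j-1},\qquad\partial H=P^0_j-P^0_{j-1}.
\]
Let $P^{(i)}$ be the analogue of $P_j$ that uses level $j$ in $x_1,\dots,x_i$ and level $j-1$ in the remaining variables. With the same levels, let $H^i$ apply $H$ in $x_i$ and $P^0$ in the other variables. For $l\ne i$, let $H^{il}$ be the same operator with $P^1$ in the variable $x_l$. Then $\partial_lH^{il}=H^i\partial_l$, and comparing components gives
\[
(P^{(i)}-P^{(i-1)})v=\ee_iH^i\dv v+\sum_{l\ne i}(\ee_l\partial_i-\ee_i\partial_l)H^{il}v_l.
\]
Expand $H^i\dv v$ and $H^{il}v_l$ in B-splines of level $j$. The first expansion gives multiples of the $\phi_e$. The operator $\ee_l\partial_i-\ee_i\partial_l$ maps each B-spline of the second expansion to a multiple of some $\phi_s$. Summing over $i$ gives \eqref{whole1}, and the identity $\sum_i\partial_iH^i=P^0_j-P^0_{j-1}$ gives \eqref{whole0}.

For $\psi\in C^\infty_c$ orthogonal to affine functions and $\psi_{j,n}:=\psi(\cdot/r_j-n)$, the Littlewood--Paley inequalities \cite{FJW91} state that
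\[
\sum_{j,n}r_j^{-d}|(g,\psi_{j,n})|^2\le C_\psi\|g\|^2,\qquad\sum_{j,n}r_j^{-d-2}|(g,\psi_{j,n})|^2\le C_\psi\|\nabla g\|^2.
\]
We have $(\dv v,\psi_e)=-r_j^{-1}(v,r_j\nabla\psi_e)$ and $\|\phi_e\|^2+\|\phi_s\|^2\lesssim r_j^{2-d}$. This gives the first two estimates in \eqref{three}. The third follows from $\|\dv\phi_e\|^2\lesssim r_j^{-d}$ and $\dv\phi_s=0$.
\end{proof}

\subsection{Rerouting near the boundary}
Put $D:=8\Lambda\sqrt d$. A cube $Q$ is an \emph{anchor} if $\delta(x_Q)\ge Dr_Q$ and $x_Q\in\Omega$. Anchors of level $j$ belong to $G_j$. If $Q$ is an anchor, so is every cube $Q'$ of the next level with $3Q'\subset3Q$.

\begin{lemma}\label{lem:geo}
There is $D'\lesssim1$ such that every $y\in\Omega$ has an anchor $Q$ of level $j$ with $d_\Omega(y,x_Q)\le D'r_j$. Two anchors of level $j$ with $d_\Omega(x_Q,x_{Q'})\le L$ have distance $\lesssim1+d_\Omega(x_Q,x_{Q'})/r_j$ in $G_j$.
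\end{lemma}
\begin{proof}
Let $t:=2\Lambda(D+\sqrt d)r_j<L/2$. Since $\Omega$ is connected and has diameter at least $L$, there is $y'$ with $d_\Omega(y,y')=t$. The midpoint $x$ of the curve in (H2) satisfies $\delta(x)\ge t/(2\Lambda)$ and $d_\Omega(y,x)\le\Lambda t$. A cube containing $x$ is the required anchor.

On the curve in (H2) from $x_Q$ to $x_{Q'}$ we have $\delta\ge Dr_j/(2\Lambda)=4\sqrt d\,r_j$. Within length $Dr_j/2$ of an end, this follows from the anchor property. Elsewhere it follows from (H2). Hence all cubes of level $j$ that meet the curve belong to $G_j$. They form a connected subgraph with $\lesssim1+d_\Omega(x_Q,x_{Q'})/r_j$ cubes.
\end{proof}

For two such anchors, let $\phi[Q,Q']\in V_j$ be the signed sum of the $\phi_e$ along a fixed shortest path from $Q$ to $Q'$. Then $\dv\phi[Q,Q']=p_Q-p_{Q'}$.

We say that a field in $V_j$ is \emph{local at $y$} if its edges are at bounded distance in $G_j$ from an anchor $Q$ with $d_\Omega(y,x_Q)\lesssim r_j$. By Lemma \ref{lem:geo}, they are then at bounded distance from every such anchor. A field in $V_{j-1}$ that is local at $y$ remains so as a field in $V_j$. Indeed, the children of an edge form a box in $G_j$ that contains the dyadic subcubes of both its ends, so paths refine to paths of comparable length.

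We next modify the partition of unity $\{\varpi_Q\}$ of level $j$. Let $\xi_Q$ be the functions $(2D'-d_\Omega(\cdot,x_Q)/r_j)_+$, for $Q$ an anchor, divided by their sum. Put $\xi_Q:=0$ for other cubes, and define on $\Omega$
\[
\chi:=\min\Big\{1,\Big(\frac{\delta}{Dr_j}-2\Big)_+\Big\},\qquad w_Q:=\chi\varpi_Q+(1-\chi)\xi_Q,\qquad\rho_j(y):=\sum_Qw_Q(y)p_Q.
\]
The $w_Q$ are locally Lipschitz, they sum to one, and $|w_Q|+r_j|\nabla w_Q|\lesssim1$. If $w_Q(y)\ne0$, then $Q$ is an anchor and $d_\Omega(y,x_Q)\lesssim r_j$. Where $\delta>3Dr_j$, we have $w_Q=\varpi_Q$.

In what follows, a kernel such as $\rho_j(y)$ is a spline in $x$ for each $y\in\Omega$. The operator $\dv$ acts on $x$, the derivative $\partial_l$ acts on $y_l$, and bounds on kernels are uniform in $x$. Define
\[
S_jv:=\int_\Omega\sum_l\kappa_j^l(y)v_l(y)\,\mathrm dy.
\]
Here $\kappa^l_j(y)$ is the kernel of $P_j$ if $\delta(y)>3Dr_j$, and otherwise
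\[
\kappa_j^l(y):=-\sum_{Q,Q'}\partial_lw_Q(y)\,w_{Q'}(y)\,\phi[Q,Q'].
\]
In both cases $\kappa^l_j(y)\in V_j$ is local at $y$, and
\begin{equation}\label{kappa}
|\kappa^l_j(y)|\lesssim r_j^{-d},\qquad\dv\kappa^l_j(y)=-\partial_l\rho_j(y).
\end{equation}
In the first case the identity expresses $\dv P_j=P^0_j\dv$. In the second it follows from $\sum_Qw_Q=1$.

The operator $S:=S_{j_*}$ therefore satisfies \eqref{Sloc}. The $S_j$ are uniformly bounded in $L_2$. For $v\in C_c^\infty(\Omega)^d$ and large $j$ we have $S_jv=P_jv$, which tends to $v$. Thus $S_jv\to v$ in $L_2$ for every $v\in H^1_0$, and it remains to split $S_j-S_{j-1}$.

\subsection{Proof of Theorem \ref{thm:dec} for $m\ge m_0$}
Fix $j>j_*$ and write $r:=r_j$. Call an edge or square \emph{deep} if the ball of radius $D''r$ about its center lies in $\Omega$. We fix $D''\lesssim1$ so large that this ball contains $\supp\psi_e$ or $\supp\psi_s$, and that the cubes of a deep edge or square are anchors. We assign each deep term of \eqref{whole1} to one of its cubes $Q$. This term lies in $V_Q$ because $m_Q\ge2$. By Lemma \ref{lem:whole}, the deep terms satisfy \eqref{three}.

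After the deep terms are subtracted from $S_j-S_{j-1}$, the remaining operator has the kernel
\[
\tilde\kappa^l:=\kappa^l_j-\kappa^l_{j-1}+\sum_{e\text{ deep}}(\partial_l\psi_e)\phi_e-r^{-1}\sum_{s\text{ deep}}(\psi_s)_l\,\phi_s.
\]
By \eqref{kappa},
\[
\dv\tilde\kappa^l=-\partial_l\tilde\rho,\qquad\text{where }\tilde\rho:=\rho_j-\rho_{j-1}-\sum_{e\text{ deep}}\psi_e\dv\phi_e.
\]
By \eqref{whole}, both $\tilde\kappa^l(y)$ and $\tilde\rho(y)$ vanish for $y$ outside a strip $\Sigma_j:=\{y\in\Omega:\delta(y)\le Cr\}$.

Expand $\tilde\rho(y)=\sum_Qc_Q(y)p_Q$ on level $j$. Only anchors with $d_\Omega(y,x_Q)\lesssim r$ occur, and $|c_Q|+r|\nabla c_Q|\lesssim1$. Since $\tilde\rho(y)$ has integral zero, $\sum_Qc_Q=0$. Define
\[
\eta(y):=\sum_{Q,Q'}c_Q(y)w_{Q'}(y)\phi[Q,Q'],\qquad\zeta^l(y):=\tilde\kappa^l(y)+\partial_l\eta(y).
\]
These fields are local at $y$ and vanish for $y\notin\Sigma_j$. They satisfy
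\[
\dv\eta=\tilde\rho,\qquad\dv\zeta^l=0,\qquad r^{-1}|\eta|+|\partial_l\eta|+|\zeta^l|+|\tilde\rho|\lesssim r^{-d}.
\]
For each anchor $Q$ of level $j$, put
\[
T^\partial_Qv:=\int_\Omega w_Q(y)\Big(\sum_l\zeta^l(y)v_l(y)+\eta(y)\,(\dv v)(y)\Big)\mathrm dy.
\]
Since $v\in H^1_0$, integration by parts gives $\sum_QT^\partial_Qv=\int_\Omega\sum_l\tilde\kappa^lv_l$, which is the remainder to be split.

Let $U_Q:=\Sigma_j\cap\supp w_Q$. If $U_Q$ is empty, then $T_Q^\partial=0$. Otherwise $\delta\simeq r$ on $Q$, and locality shows that $T^\partial_Qv\in V_Q$ once $m\ge m_0(d,\Lambda)$. We also have the pointwise bounds
\[
|T^\partial_Qv|\lesssim r^{-d}\int_{U_Q}|v|,\qquad|\dv T^\partial_Qv|\lesssim r^{-d}\int_{U_Q}|\dv v|.
\]
The first follows by moving the derivative from $v$ onto $w_Q\eta$. The second follows from $\dv\zeta^l=0$. The set $U_Q$ lies in a ball of radius $Cr$ about $x_Q$, and $\delta\lesssim r$ on it. Consequently,
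\begin{gather*}
\|T^\partial_Qv\|\lesssim\|\MM v\|_Q,\qquad r^{-1}\|T^\partial_Qv\|\lesssim\|\MM(1_{\{\delta<L\}}v/\delta)\|_Q,\\
\|\dv T^\partial_Qv\|\lesssim\|\MM(\dv v)\|_Q.
\end{gather*}
The cubes on which $\delta\simeq r_Q$ have bounded overlap, even when all levels are taken together. The $L_2$-boundedness of $\MM$ and (H1) therefore give \eqref{three} for the $T_Q^\partial$.

Finally, let $T_Q$ be the sum of $T_Q^\partial$ and the boundedly many deep terms assigned to $Q$. Each of these terms depends only on $v$ within inner distance $Cr$ of $x_Q$. \qed

\begin{remark}[On Hardy's inequality]
Some form of {\rm(H1)} is necessary in Theorem \ref{thm:dec}. Fields in $V_j$ vanish where $\delta<r_j$. For $j_*=0$, at points with $\delta<r_0$ we thus have
\[
\frac{|v|}{\delta}\le\sum_{j:\,r_j\le\delta}\frac{r_j}{\delta}\,r_j^{-1}\Big|\sum_{Q\in G_j}T_Qv\Big|.
\]
By the Cauchy--Schwarz inequality, the second estimate in \eqref{three} implies Hardy's inequality on $\{\delta<r_0\}$.
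\end{remark}

\section{Convergence and cost of the V-cycle}\label{sec:proof}
We assume the hypotheses of Theorem \ref{thm:main}. Put $\nu:=\mu+\epsilon^{-1}$, and let $j_*$ be the smallest $j\ge0$ with $\beta r_j^2\le\nu$. By \eqref{rt}, \eqref{active}, the inverse inequality for splines and $h\lesssim r_0$,
\begin{equation}\label{ba}
\|R_hv\|\lesssim\|v\|\quad\text{and}\quad\|v\|_b\simeq\|v\|_a\qquad\text{for $v\in V_0$, and for $v\in V_Q$ with $Q$ active.}
\end{equation}

\subsection{Interaction between levels}
\begin{lemma}\label{lem:scs}
For any families $u_Q,v_Q\in V_Q$,
\begin{equation}\label{synth}
\Big\|\nabla\sum_Qv_Q\Big\|^2\lesssim\sum_Q\|\nabla v_Q\|^2,\qquad\Big\|\dv\sum_Qv_Q\Big\|^2\lesssim\sum_Q\|\dv v_Q\|^2.
\end{equation}
If the sums are restricted to active cubes of level at least $j_*$, then
\begin{equation}\label{scs}
\sum_{Q,Q'}|a_h(\Pi_hu_Q,\Pi_hv_{Q'})|\lesssim\Big(\sum_Q\|u_Q\|_a^2\Big)^{1/2}\Big(\sum_Q\|v_Q\|_a^2\Big)^{1/2}.
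\end{equation}
\end{lemma}
\begin{proof}
Let $u\in V_Q$ and $v\in V_{Q'}$ have levels $j\le i$, and put $t:=r_i/r_j$. Each of the splines $g\in\{u,\nabla u,\dv u\}$ is Lipschitz and satisfies
\begin{equation}\label{inv}
\|g\|_{L_\infty}+r_j\|\nabla g\|_{L_\infty}\lesssim r_j^{-d/2}\|g\|.
\end{equation}
Both $\nabla v$ and $\dv v$ have mean zero and are supported in a ball of radius $Cr_i$. Subtracting the value of $g$ at $x_{Q'}$ gives
\begin{equation}\label{pair}
|(\nabla u,\nabla v)|\lesssim t^{1+d/2}\|\nabla u\|\|\nabla v\|,\qquad|(\dv u,\dv v)|\lesssim t^{1+d/2}\|\dv u\|\|\dv v\|.
\end{equation}

Now let both cubes be active, with $j\ge j_*$. By \eqref{active}, the elements that meet $S_{Q'}$ lie in a ball of radius $Cr_i$ about $x_{Q'}$. On these elements, $R_hu$, $\nabla_h\Pi_hu$ and $\dv_h\Pi_hu$ differ from the corresponding constant $g(x_{Q'})$ by $\lesssim r_i\|\nabla g\|_{L_\infty}$. The functions $\nabla_h\Pi_hv$ and $\dv_h\Pi_hv$ still have mean zero. Hence \eqref{pair} remains true with $\Pi_hu$ and $\Pi_hv$ on the left. For the mass term we use
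\[
\int R_hv=-\int(x-x_{Q'})\dv R_hv,\qquad\text{so that}\qquad\Big|\int R_hv\Big|\lesssim r_i^{1+d/2}\|\dv v\|.
\]
Together with \eqref{ba} and \eqref{inv}, this gives
\begin{equation}\label{mass}
|(R_hu,R_hv)|\lesssim t^{1+d/2}\|u\|\big(\|v\|+r_j\|\dv v\|\big).
\end{equation}
Since $\beta r_j^2\le\nu$ and $\nu\|\dv v\|^2\lesssim\|v\|_a^2$, we obtain $|a_h(\Pi_hu,\Pi_hv)|\lesssim t^{1+d/2}\|u\|_a\|v\|_a$.

All these products vanish unless $|x_Q-x_{Q'}|\lesssim r_j$. For fixed $i$ and $j$, each $Q$ thus has $\lesssim t^{-d}$ partners, and each $Q'$ has $\lesssim1$. By the Schur test, the corresponding block of the matrix of bounds has norm $\lesssim t=2^{-(i-j)}$. Summing over the levels proves \eqref{synth} and \eqref{scs}.
\end{proof}

\subsection{A stable decomposition on the mesh}
\begin{lemma}\label{lem:stable}
Every $v\in M_h$ can be written as $v=\sum_zv_z+\sum_Q\Pi_hv_Q+\Pi_hv_0$, with $v_z\in M_z$, $v_Q\in V_Q$, $v_0\in V_0$ and
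\[
\sum_z\|v_z\|_{a_h}^2+\sum_Q\|v_Q\|_b^2+\|v_0\|_b^2\lesssim\|v\|_{a_h}^2.
\]
Only active cubes of level at least $j_*$ occur, and $v_0=0$ if $j_*>0$.
\end{lemma}
\begin{proof}
Let $w:=Ev$. Lemma \ref{lem:E} gives
\begin{equation}\label{w}
\|w\|_a\lesssim\|v\|_{a_h},\qquad\|w\|+\|\hh\nabla w\|\lesssim\|R_hv\|.
\end{equation}
By Theorem \ref{thm:dec} and \eqref{synth}, the series $w=Sw+\sum_QT_Qw$ converges unconditionally in $H^1_0$, and $\sum_Q\|T_Qw\|_a^2\lesssim\|w\|_a^2$. We split
\[
v=(v-\Pi_hw)+\sum_{Q\text{ active}}\Pi_hT_Qw+\sum_{Q\text{ inactive}}\Pi_hT_Qw+\Pi_hSw.
\]
The active terms satisfy the required bound by \eqref{ba}. We treat the other three parts in turn.

\emph{The first part.} The field $v-\Pi_hw$ has zero normal component on every facet. Its restriction to a single facet therefore lies in some $M_z$ and is annihilated by $R_h$ and $\dv_h$. By \eqref{E1} and the trace inequality, the squared $a_h$-norms of these pieces sum to $\lesssim\mu\|\nabla_hv\|^2$. Each vertex receives boundedly many pieces.

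\emph{The inactive terms.} Assign each inactive $Q$ with $V_Q\neq\{0\}$ to one vertex $z(Q)$ such that $S_Q\subset\{\lambda_{z(Q)}>0\}$. Let $g_z:=\sum_{z(Q)=z}T_Qw$. Then $\Pi_hg_z\in M_z$. The support of $g_z$ has diameter $\lesssim h_z$, so \eqref{rt} and the Friedrichs inequality give $\|R_hg_z\|\lesssim h_z\|\nabla g_z\|$. By \eqref{fortin} and \eqref{synth},
\[
\sum_z\|\Pi_hg_z\|_{a_h}^2\lesssim\sum_{Q\text{ inactive}}\Big((\mu+\beta\hh(x_Q)^2)\,r_Q^{-2}\|T_Qw\|^2+\epsilon^{-1}\|\dv T_Qw\|^2\Big).
\]
In view of \eqref{three} and \eqref{w}, it suffices to show that
\begin{equation}\label{weighted}
\sum_Q\hh(x_Q)^2r_Q^{-2}\|T_Qw\|^2\lesssim\|w\|^2+\|\hh\nabla w\|^2.
\end{equation}
Let $C$ be the locality constant in Theorem \ref{thm:dec}. The cubes with $Cr_Q>c_1\hh(x_Q)$ contribute $\lesssim\|w\|^2$, by the first estimate in \eqref{three}. For any other cube, \eqref{lebesgue} gives a vertex $z$ with $h_z\simeq\hh(x_Q)$ and
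\[
T_Qw=T_Q(\chi_zw),\qquad\chi_z:=\min\{1,(2d+2)\lambda_z\}.
\]
By the second estimate in \eqref{three}, these cubes contribute $\lesssim\sum_zh_z^2\|\nabla(\chi_zw)\|^2$. This proves \eqref{weighted}.

\emph{The last part when $j_*=0$.} Take $v_0:=Sw=w-\sum_QT_Qw$. We have $\|v_0\|\lesssim\|w\|$ by \eqref{Sloc}. We also have $\|\nabla v_0\|\lesssim\|\nabla w\|$ and $\|\dv v_0\|\lesssim\|\dv w\|$ by \eqref{three} and \eqref{synth}. Now use \eqref{ba}.

\emph{The last part when $j_*>0$.} Here $r:=r_{j_*}$ satisfies $\nu r^{-2}<4\beta$. Assign each term $c_e\phi_e$ of $Sw$ to one end of $e$. By \eqref{Sloc},
\[
\sum_e\|c_e\phi_e\|_a^2\lesssim(\beta+\nu r^{-2})\|w\|^2\lesssim\beta\|R_hv\|^2,
\]
which settles the terms assigned to active cubes. Collect the other terms into fields $g'_z$ according to $z(Q)$. If $g_z'\ne0$, then $h_z\gtrsim r$.

Let $\bar w$ equal $\|w\|_{L_\infty(K)}$ on each element $K$, so that $\|\bar w\|\lesssim\|R_hv\|$ by \eqref{E0}. For $x\in K\cap\Omega$, \eqref{Sloc} gives
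\[
|g'_z(x)|\lesssim r^{-d}\int_{d_\Omega(x,y)\le Cr}\bar w(y)\,\mathrm dy\lesssim\inf_K\MM\bar w.
\]
For the last inequality there are two cases. If $Cr\le c_1\hh(x)$, the region of integration lies in $\omega_K$ by \eqref{lebesgue}, and $\bar w\lesssim\inf_K\MM\bar w$ there. Otherwise $K$ lies in a ball of radius $\lesssim r$ about $x$. Taking facet averages and using inverse inequalities, we conclude that
\[
\sum_z\|\Pi_hg'_z\|_{a_h}^2\lesssim(\beta+\nu r^{-2})\|\MM\bar w\|^2\lesssim\beta\|R_hv\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Part (a).} We apply Lemma \ref{lem:ssc} to an initial segment of steps (1)--(3). It consists of the vertex patches, the active blocks of level at least $j_*$, and, if $j_*=0$, the space $V_0$. Assumption (A1) is Lemma \ref{lem:stable}.

Within each of these three groups, $\sum_{k,i}|a_h(J_kt_k,J_iy_i)|\lesssim|t|\,|y|$. This follows from bounded overlap for the vertex patches and from \eqref{scs} for the blocks, and it is trivial for $V_0$. In particular, the sum of the $J_iy_i$ over one group has $a_h$-norm $\lesssim|y|$. The terms in (A2) that couple two different groups add up to inner products of such sums. Hence (A2) holds.

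The remaining steps do not increase the error. The error operator $\mathbb E_1$ of steps (1)--(3) thus satisfies $\|\mathbb E_1\|_{a_h}^2\le1-1/C$. Every step is self-adjoint with respect to $a_h$, so $\mathbb E=\mathbb E_1^*\mathbb E_1$. This proves (a).

\emph{Part (b).} Let $\mathcal E_j$ be the set of edges of $G_j$ with $\hh(x_e)\le\vartheta r_j$. We fix $\vartheta\lesssim1$ large enough for the statements below. It affects the implementation but not the iterates. By \eqref{active} and $h\lesssim r_0$, the sets $\mathcal E_j$ contain all edges of the active blocks and of $G_0$. On the cubes of an edge in $\mathcal E_j$ we have $\hh\lesssim r_j$. Therefore
\begin{equation}\label{count}
\sum_j\#\mathcal E_j\lesssim\int_\Omega\sum_{j:\,r_j\gtrsim\hh(x)}r_j^{-d}\,\mathrm dx\lesssim\int_\Omega\hh^{-d}\simeq N.
\end{equation}

Call $e\in\mathcal E_j$ \emph{terminal} if one of its children is not in $\mathcal E_{j+1}$. Since $\hh$ is Lipschitz, we then have $\hh\ge\vartheta r_j/4$ on $\supp\phi_e$. This has two consequences. First, $\supp\phi_e$ meets boundedly many elements, so $\Pi_h\phi_e$ can be stored explicitly. Second, by \eqref{active}, no element meets both $\supp\phi_e$ and the set $S_Q$ of an active cube of level at least $j$. Corrections from such blocks do not change the residual tested with $\Pi_h\phi_e$.

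For each $j$ we store the matrix $a_h(\Pi_h\phi_e,\Pi_h\phi_{e'})$ with $e,e'\in\mathcal E_j$. It has boundedly many nonzero entries per row. An entry is computed directly if one of its edges is terminal, and from level $j+1$ by the two-scale relation otherwise. The same recursion gives the entries $(R_h\phi_e,R_h\phi_{e'})$ needed for $b$. By \eqref{count}, the total storage is $\lesssim N$.

Step (1) costs $\lesssim N$ and leaves a residual on $M_h$. We now pass from fine to coarse levels, and on level $j$ we form the current residual tested with $\Pi_h\phi_e$ for $e\in\mathcal E_j$. For a terminal edge it is read from the residual left by step (1). For any other edge it is a combination of the values at its children. Each block solve has bounded size and updates boundedly many of these values through the stored matrix.

After the coarse solve, the total correction is assembled by passing its coefficients from parents to children until terminal edges are reached, and then adding the stored vectors $\Pi_h\phi_e$. By \eqref{count}, steps (1)--(3) cost $\lesssim N$ plus one solve on $V_0$.

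These steps form a linear straight-line program that maps a residual to a correction. Step (4) applies the transpose of this map to the new residual. Transposing the elementary operations and running them in reverse order has the same cost, up to a constant factor. Finally, $G_0$ has at most $|\Omega|r_0^{-d}$ cubes and at most $d$ times as many edges. \qed

\begin{remark}[On the setup]
The matrices above are assembled in $O(N)$ operations once the sets $\mathcal E_j$, and the elements met by the terminal edges, are known. We have not counted this geometric search. Facet averages are integrals of piecewise polynomials, and we assume that they are evaluated exactly.
\end{remark}

\section{Preconditioners for other HDG schemes}\label{sec:other}
The hypotheses of Theorem \ref{thm:main} remain in force, and $\kappa(\cdot)$ denotes the spectral condition number.

\subsection{The {\sf HDG-P0} scheme}
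By the equivalence theorem in \cite[Section 4]{FK22}, the condensed augmented {\sf HDG-P0} operator $A_h^{\sf P0}$ has the bilinear form
\[
\mu(\nabla_hu,\nabla_hv)+\sum_K\sum_{F\subset\partial K}\frac{|K|}{d+1}\gamma_{K,F}\,\beta\,u_F\cdot v_F+\epsilon^{-1}(\dv_hu,\dv_hv),
\]
where $u_F$ is the value of $u$ on $F$, and
\[
\gamma_{K,F}:=\frac{\mu}{\mu+\beta(|K|/|F|)^2/(d+1)}.
\]

\begin{corollary}\label{cor:p0}
If $\beta=0$, Theorem \ref{thm:main} applies directly to $A_h^{\sf P0}$. In general, let $\mathbb B'$ be the V-cycle for \eqref{ah} with $\beta$ replaced by $\beta':=\beta\min\gamma_{K,F}$. Then
\[
\kappa(\mathbb B'A_h^{\sf P0})\lesssim\frac{\max\gamma_{K,F}}{\min\gamma_{K,F}}\simeq\frac{\mu+\beta h^2}{\mu+\beta\min_Kh_K^2}.
\]
The bound is uniform for arbitrary grading if $\beta h^2\lesssim\mu$, and for all $\beta$ on quasi-uniform meshes.
\end{corollary}
\begin{proof}
For $\beta=0$ the two forms coincide. In general $\beta'h^2\lesssim\mu$, so \eqref{rt} gives
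\[
\mu\|\nabla_hv\|^2+\beta'\|R_hv\|^2\simeq\mu\|\nabla_hv\|^2+\beta'\|v\|^2.
\]
Moreover, $\|v\|_K^2\simeq|K|\sum_{F\subset\partial K}|v_F|^2$. The claim follows from Theorem \ref{thm:main}(a).
\end{proof}

\subsection{Divergence-conforming schemes of higher order}
Fix $k\ge1$. Let $X^k$ consist of pairs $(u,\widehat u)$. Here $u$ is an $H(\mathrm{div})$-conforming piecewise polynomial field of degree $k$ with $u\cdot n=0$ on $\partial\Omega$. The function $\widehat u$ is a tangential polynomial field of degree $k$ on each facet, and vanishes on $\partial\Omega$. With $u_t$ the tangential part of $u$, put
\[
|(u,\widehat u)|_K^2:=\|\nabla u\|_K^2+h_K^{-1}\|u_t-\widehat u\|_{\partial K}^2.
\]
Let $A^k$ be a symmetric matrix whose quadratic form is equivalent to
\begin{equation}\label{normk}
\mu\sum_K|(u,\widehat u)|_K^2+\beta\|u\|^2+\epsilon^{-1}\|\dv u\|^2.
\end{equation}
An example is the scheme of Lehrenfeld and Sch\"oberl \cite{LS16} with a fixed, sufficiently large stabilization parameter.

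Let $X^k_z$ be the subspace in which $u$ is supported on the elements containing $z$, and $\widehat u$ on the facets containing $z$. Let $\mathbb D^k$ be the sum of the exact solvers of $A^k$ on the spaces $X_z^k$. Define $\iota:M_h\to X^k$ by $\iota v:=(R_hv,((v_F)_t)_F)$.

\begin{corollary}\label{cor:k}
We have $\kappa\big((\mathbb D^k+\iota\,\mathbb B\,\iota^{T})A^k\big)\le C_k$. The constant $C_k$ depends only on $k$, the equivalence constants in \eqref{normk}, and the quantities listed in Theorem \ref{thm:main}.
\end{corollary}
\begin{proof}
In this proof the constants may depend on $k$. The map $\iota$ is bounded by \eqref{rt}, and the patches have bounded overlap. By Theorem \ref{thm:main}(a) and the additive auxiliary space lemma \cite{Xu96}, it remains to split $(u,\widehat u)$ stably into a term $\iota v$ and terms in the $X_z^k$.

Let $v_F$ be the mean of $(u\cdot n)n+\widehat u$ over $F$. Then $R_hv$ is the lowest-order interpolant of $u$, and scaling shows that $\|v\|_{a_h}^2$ is bounded by a multiple of \eqref{normk}. The remainder $(u',\widehat u'):=(u,\widehat u)-\iota v$ has zero flux through each facet, and
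\[
\|u'\|_K\lesssim\|u\|_K,\qquad h_K^{-1}\|u'\|_K+h_K^{-1/2}\|\widehat u'\|_{\partial K}\lesssim|(u,\widehat u)|_K,\qquad\|\dv u'\|_K\le\|\dv u\|_K.
\]
On a simplex, the divergence maps the fields of degree $k$ with zero normal trace onto the mean-zero polynomials of degree $k-1$. Hence, for each interior facet $F$, the trace $u'\cdot n$ on $F$ extends to a divergence-free field $u^F$ of degree $k$ on the two adjacent elements, with zero normal trace on their other facets and $\|u^F\|_K\lesssim\|u'\|_K$.

The field $u'-\sum_Fu^F$ has zero normal trace on all facets. Its restrictions $u^K$ to the elements satisfy $\dv u^K=\dv u'$ on $K$. Each pair $(u^F,\widehat u'|_F)$ and $(u^K,0)$ lies in a vertex patch space. By inverse inequalities, the sum of their energies is bounded by a multiple of \eqref{normk}.
\end{proof}

\subsection{The divergence-free subspace}
\begin{corollary}\label{cor:z}
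In Algorithm \ref{alg}, replace $M_h$ and $M_z$ by their subspaces with $\dv_hv=0$, and replace $V_Q$ and $V_0$ by their subspaces with $\dv v=0$. Then the contraction and cost estimates of Theorem \ref{thm:main} hold uniformly in $\mu$ and $\beta$, in every dimension $d\ge2$.
\end{corollary}
\begin{proof}
Repeat Section \ref{sec:proof} with $j_*=0$. The condition $\beta r_j^2\le\nu$ was used only for the last term in \eqref{mass}, which now vanishes. If $\dv_hv=0$, then $\dv Ev=0$, and the third estimate in \eqref{three} gives $\dv T_QEv=0$ for every $Q$. All pieces in Lemma \ref{lem:stable} are therefore divergence-free.
\end{proof}

\section{Conclusion}\label{sec:end}
Penalty-robust multigrid for the no-slip generalized Stokes equations needs neither a hierarchy of meshes nor elliptic regularity. Under (H1) and (H2), splines on unfitted Cartesian grids, transferred by facet averages, give a uniformly convergent V-cycle on every shape-regular simplicial mesh with $h\le L$. Its cost is linear, apart from a coarse problem determined by the domain. The analysis assumes exact arithmetic, and we have not tested the size of the constants numerically. It does not cover outflow boundaries, high-contrast coefficients or uniformity in the polynomial degree. For {\sf HDG-P0}, the bound in Corollary \ref{cor:p0} is not uniform when $\beta h^2\gg\mu$ and the mesh is strongly graded, because the effective reaction coefficient of that scheme then has high contrast.

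\section*{Appendix: Proof of Theorem \ref{thm:dec} under (H3)}
Start from the decomposition with $m=m_0$. The deep terms already lie in blocks of radius $2$. It suffices to write each $u:=T^\partial_Qv$, of level $j$ and with $r:=r_j$, as a sum of boundedly many multiples of fields $\phi_e$ and $\phi_s$ with the following properties. They depend linearly on $u$. They belong to graphs $G_i$ with $0\le i-j\lesssim1$, and lie within inner distance $Cr$ of $x_Q$. Each has norm $\lesssim\|u\|$, and its divergence has norm $\lesssim\|\dv u\|$.

Write $\dv u=\sum_{Q'}c_{Q'}p_{Q'}$, where $\sum_{Q'} c_{Q'}=0$. Let $u'$ be the sum over $Q'$ of $c_{Q'}$ times the signed sum of the $\phi_e$ along a shortest path from $Q'$ to $Q$. Then $u'\in V_Q$ and $\dv u'=\dv u$. Each edge term of $u'$ has norm $\lesssim r\|\dv u\|\lesssim\|u\|$, and so has the required properties. It remains to treat $u'':=u-u'$. By \eqref{divphi}, its coefficients form a circulation on the graph of level $j$, and the same holds on every finer level.

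The set $S_Q$ lies in $\{\delta\ge r\}$ and within distance $Cr$ of a boundary point. Let $\mathbf n$ be the upward unit vector in the chart (H3) at that point. For $0\le t\le C'r$, the translate $S_Q+t\mathbf n$ lies at height at least $r+t$ above the graph. Its distance from $\partial\Omega$ is therefore at least $(r+t)/(2\Lambda)$. The constant $C'$ is fixed below.

Fix $q\lesssim1$ with $2^q\ge20\Lambda\sqrt d$, and expand $u''$ on level $j+q$. Choose a path in $r_{j+q}\mathbb Z^d$, with boundedly many steps, that starts at $0$ and follows the segment from $0$ to $C'r\mathbf n$ within distance $\sqrt d\,r_{j+q}/2$. When $u''$ is translated along this path, all its cubes remain in $G_{j+q}$.

For a circulation $g=\sum_eg_e\phi_e$ and a translation $\tau$ by one grid step, we have
\[
g-\tau g=\sum_{e\text{ not parallel to }\tau}\pm g_e\,\phi_{s(e)},
\]
where $s(e)$ is the square with opposite sides $e$ and $\tau e$. Indeed, the closed loop swept out by an edge parallel to $\tau$ contributes zero. When the loops of all edges are summed, the connecting sides cancel because $g$ is a circulation. Thus $u''$ differs from its last translate by boundedly many square terms in $G_{j+q}$.

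The last translate is carried by a box of cubes with diameter $\le Cr$, where $C$ does not depend on $C'$. Fix $C'\lesssim1$ so large that this box lies in $G_{j+q}$. The squares of a box span its circulations. Since the box has boundedly many cubes, the last translate has an expansion in these squares that is linear and bounded. All square terms are divergence-free and have norm $\lesssim\|u''\|\lesssim\|u\|$, which completes the proof. \qed

\end{document}
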